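\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{From Discrete-time Feedback to Weak Closed-loop Strategies in Stochastic Linear-Quadratic Control: The Sharp Step Size and the Critical Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A discrete-time stochastic linear-quadratic (LQ) problem, with its control weight perturbed by $\eps I$, is studied as the Euler approximation with step $h$ of a continuous-time problem that is only open-loop solvable. The problem is homogeneous, the weights may be indefinite, and the coefficients are deterministic with Lipschitz derivatives.
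Firstly, relative to the perturbed continuous-time problem, the error in the optimal value is shown to be $O(h)$ and the squared error in the optimal control to be $O(h/\eps)$. The bounds are uniform for $\lambda_0h\le\eps\le1$, where $\lambda_0$ depends only on the data.
Secondly, a rule $\eps(h)\to0$ recovers the least-norm optimal control of every such problem if and only if $h/\eps\to0$. If there is a weak closed-loop optimal strategy with a locally square-integrable gain, the discrete gains then converge to one.
Thirdly, under the same additional hypothesis, the gains also converge when $\eps/h$ has a sufficiently large finite limit. They then select a possibly different optimal strategy, which minimizes an explicit secondary cost.
Finally, an example shows that the condition $h/\eps\to0$ remains necessary for exactly sampled dynamics and nonnegative weights.
\end{abstract}

\section{Introduction}

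Linear-quadratic (LQ) control goes back to Kalman \cite{Kalman} and, for stochastic systems, to Wonham \cite{Wonham}. Chen, Li and Zhou \cite{CLZ} found that a stochastic problem can be well posed with an indefinite control weight. Sun, Li and Yong \cite{SLY} separated open-loop from closed-loop solvability and studied the former by adding $\eps I$ to the control weight. Wang, Sun and Yong \cite{WSY} proved that the perturbed controls of a solvable problem converge strongly. They also introduced weak closed-loop strategies, whose gains need not be square integrable on the whole horizon. The perturbation method has recently been extended to random coefficients in \cite{ZYM}.

Sun, Wu and Li \cite{SWL} carried this program to discrete time. They solve a perturbed Riccati difference equation and let $\eps\to0$ with the number of steps fixed. A finite sequence of gains, however, is always square summable. Moreover, in discrete time, solvability at all initial pairs already gives a regular solution of the Riccati equation \cite{ACZ}; see \cite{Ni} for a fixed initial pair. The infinite gain in the numerical example of \cite{SWL} arises from a cost that is unbounded below, as the controls $u_0=0$, $u_1=-rx_1$ with $r\to\infty$ show. To see a singular optimal gain in the discrete equations, one should therefore refine the time step as well. The order of the two limits then matters.

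\begin{example}\label{ex1}
Consider the following variant of \cite[Example 1.1]{WSY}:
\[
dX=u\,dt+X\,dW,\qquad J=\E|X(1)|^2 .
\]
The perturbed Riccati equation is $\dot P+P=P^2/\eps$ with $P(1)=1$, and its gain satisfies
\[
K^\eps(t)=-\frac1{1-(1-\eps)e^{t-1}}\longrightarrow K^*(t)=-\frac1{1-e^{t-1}} .
\]
The limit is a weak closed-loop optimal strategy. For the discrete system $x_{k+1}=x_k+hu_k+\sqrt h\,x_kw_k$ with $h=1/N$, the perturbed equation of \cite{SWL} gives
\[
K_k=-\frac{P_{k+1}}{\eps+hP_{k+1}},\qquad P_k=(1+h)P_{k+1}-\frac{hP_{k+1}^2}{\eps+hP_{k+1}},\qquad P_N=1 .
\]
If $\eps\to0$ first, then $P_k\to h^{N-k}$ and $K_k\to-1/h$ for every $k$. As $h\to0$, these gains diverge at all times.
\end{example}

This leads to the question of the present paper. How must $\eps$ and $h$ be related for the discrete perturbation method to find the weak closed-loop strategy, and what does it find at the borderline? We answer it for homogeneous problems whose coefficients are deterministic and have Lipschitz derivatives. No weight is assumed to be definite.

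\begin{itemize}
\item For an open-loop solvable problem, the discrete optimal value has error $O(h)$, with a constant independent of $\eps\in[\lambda_0h,1]$ (Theorem \ref{thm1}).
\item The discrete controls converge to the least-norm optimal control for all such problems exactly when $h/\eps\to0$ (Theorem \ref{thm2}). The gains then converge too, if the problem is weakly closed-loop solvable in the sense of Definition \ref{def2} (Theorem \ref{thm3}).
\item If the problem is weakly closed-loop solvable and $\eps/h\to\lambda$, with $\lambda$ finite and large enough, the limit minimizes $\cE(x;u)+\lambda\|u\|^2$ among all optimal controls. The functional $\cE$ is explicit, and it also gives the exact first-order term of the discrete value (Theorem \ref{thm4}).
\end{itemize}

Convergence rates for discretized Riccati feedback are known for uniformly convex problems; see \cite{Wang,ProhlWang}. Here the Lipschitz constant of the Riccati equation can be of order $\eps^{-2}$, so a direct Gronwall argument gives a constant of order $e^{c/\eps^2}$. For degenerate problems with compact control sets, Krylov \cite{Krylov} and Jakobsen, Picarelli and Reisinger \cite{JPR} obtained the orders $1/6$ and $1/4$ for piecewise constant controls. Order one is proved in \cite{JPR} under bounds on higher derivatives of the value function, which are not available uniformly in $\eps$. Parameter rules for discretized ill-posed equations, such as those of \cite{PV}, rest on approximation in operator norm, whereas the Hessian of a stochastic LQ problem is in general not compact.

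Our main tool is an average of the discrete Riccati solution with Poisson weights. Averaging subsolutions and shifting the coefficients in time are ideas of Krylov \cite{Krylov}, and the comparison of an iteration with its Poisson average goes back to Chernoff \cite{Chernoff}. We combine them with an auxiliary state that cancels the time shift to first order. The resulting inequality involves no derivative of either Riccati solution. The selection of a minimizer by a first-order term is in the spirit of \cite{AB}. From \cite{SWL} we take the perturbed difference equation, but we use none of its theorems.

Section II states the two problems and proves the preliminary estimates. Section III treats the controls, and Section IV the gains and the critical limit. Section V contains the examples that establish sharpness.

\emph{Notations:} $W$ is a scalar Brownian motion with augmented filtration $\{\mathcal F_t\}$. $M'$ is the transpose of $M$, and $|\cdot|$ is the Euclidean or Frobenius norm. For a control $u$ we write $\|u\|^2=\E\int|u|^2dt$, where the integral is over its interval of definition. The letter $c$ and the symbol $O(\cdot)$ involve constants that may change from line to line. They depend on the data and on fixed numbers such as $a,a',\delta$, but never on $h$ or $\eps$.

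\section{Problem Formulation}

For $z=(x,v)\in\mathbb R^n\times\mathbb R^m$ and a symmetric matrix $P$, put
\begin{gather*}
b(t,z)=A(t)x+B(t)v,\qquad \sigma(t,z)=C(t)x+D(t)v,\\
\ell(t,z)=x'Q(t)x+2v'S(t)x+v'R(t)v,\\
\cL(t,P,z)=2x'Pb(t,z)+\sigma(t,z)'P\sigma(t,z),\qquad \cH(t,P,z)=\ell(t,z)+\cL(t,P,z).
\end{gather*}
The continuous-time system and its cost are
\begin{gather}
dX=b(s,X,u)\,ds+\sigma(s,X,u)\,dW,\quad s\in[t,T],\qquad X(t)=\xi,\label{sys}\\
J(t,\xi;u)=\E\Big[\int_t^T\ell(s,X,u)\,ds+X(T)'HX(T)\Big].\label{cost}
\end{gather}
Here $\xi$ is square integrable and $\mathcal F_t$-measurable, and $u$ is progressively measurable with $\|u\|<\infty$. We use the standard estimate $\E\sup_s|X(s)|^2\le c(\E|\xi|^2+\|u\|^2)$ without comment.
\smallskip

\emph{Problem (SLQ).} For $x\in\mathbb R^n$, minimize $J(0,x;u)$. The infimum is denoted by $V(x)$.
\smallskip

The following two assumptions are in force throughout.

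\begin{assumption}\label{A1}
$A,B,C,D,Q,S,R$ are deterministic and have Lipschitz derivatives on $[0,T]$. The matrices $Q$, $R$ and the constant matrix $H$ are symmetric.
\end{assumption}

\begin{assumption}\label{A2}
$J(0,0;u)\ge0$ for every $u$.
\end{assumption}

Assumption \ref{A2} says that the cost is convex in $u$, and it is necessary for an optimal control to exist. Extending controls by zero shows that it implies $J(t,0;u)\ge0$ for all $t$.

\begin{definition}\label{def1}
Problem (SLQ) is open-loop solvable if it has an optimal control for every $x$. The optimal control of least norm is then denoted by $u^*$.
\end{definition}

\begin{definition}\label{def2}
A deterministic gain $K$ is a weak closed-loop optimal strategy if $K\in L^2(0,a)$ for every $a<T$ and its outcome $u=KX$ is an optimal control for every $x$. If such a gain exists, Problem (SLQ) is weakly closed-loop solvable.
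\end{definition}

Both definitions concern the initial time $0$ only, as in \cite{SWL}. Put $J_\eps=J+\eps\|u\|^2$. The next result is known; see \cite{SLY} and \cite[Theorems 2.7 and 3.1, and (3.14)]{WSY}.

\begin{lemma}\label{lem1}
For every $\eps>0$ there is a symmetric $P^\eps\in C^1[0,T]$ with $P^\eps(T)=H$ and $\hat R^\eps:=R+\eps I+D'P^\eps D\ge\eps I$ such that, for all $t$ and $z$,
\begin{equation}\label{ric}
x'\dot P^\eps x+\cH(t,P^\eps,z)+\eps|v|^2=(v-K^\eps x)'\hat R^\eps(v-K^\eps x),
\end{equation}
where $K^\eps=-(\hat R^\eps)^{-1}(B'P^\eps+D'P^\eps C+S)$. The minimum of $J_\eps(t,\xi;\cdot)$ equals $\E[\xi'P^\eps(t)\xi]$ and is attained by the feedback $K^\eps$. If Problem (SLQ) is open-loop solvable, the minimizer $u^\eps$ of $J_\eps(0,x;\cdot)$ converges strongly to $u^*$ as $\eps\to0$.
\end{lemma}

Suppose that the problem is open-loop solvable. Choose optimal controls for the $n$ coordinate vectors, and let $\mathbf X$ be the matrix whose columns are their states. We call $a\in(0,T)$ \emph{regular} if, for some such choice, $\E\mathbf X(t)$ is invertible on $[0,a]$. By continuity, all small $a$ are regular. If the problem is weakly closed-loop solvable, then every $a<T$ is regular, because $\E\mathbf X$ solves a linear equation with the locally integrable coefficient $A+BK$.

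\begin{lemma}\label{lem2}
Let Problem (SLQ) be open-loop solvable.

(1) $|P^\eps|\le c$ and $\dot P^\eps\ge-cI$ on $[0,T]$. Hence $P^\eps$ decreases to a bounded function $P^*$ as $\eps\downarrow0$, and $x'P^*(t)x=\inf_uJ(t,x;u)$. Every optimal pair $(X,u)$ of Problem (SLQ) satisfies
\begin{equation}\label{tail}
J(t,X(t);u)=\E[X(t)'P^*(t)X(t)],\qquad t\in[0,T].
\end{equation}

(2) Let $a$ be regular and $0<\eta\le\eps\le1$. For $t\le a$, the minimizer of $J_\eps(t,x;\cdot)$ has norm at most $c|x|$. On $[0,a]$ we have
\begin{gather}
0\le P^\eps-P^\eta\le c(\eps-\eta)I,\qquad \int_0^a|K^\eps|^2dt\le c,\label{reg1}\\
|\dot P^\eps|\le c,\qquad |\ddot P^\eps|\le c(1+|K^\eps|^2),\qquad |\dot K^\eps|\le \frac c\eps(1+|K^\eps|).\label{reg2}
\end{gather}
\end{lemma}

\emph{Proof:}
(1) The zero control gives $P^\eps\le cI$. Start from the coordinate vectors, and use the zero control up to time $t$ and $K^\eps$ afterwards. Since $V$ is finite, this gives $\operatorname{tr}(P^\eps(t)\Sigma(t))\ge-c$, where $\Sigma$ is the second moment of the uncontrolled fundamental matrix. As $c^{-1}I\le\Sigma\le cI$, the matrix $P^\eps$ is bounded. Taking $v=0$ in \eqref{ric} gives $\dot P^\eps\ge-cI$.

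Let $(X,u)$ be optimal. Switching to $K^\eps$ at time $t$ cannot lower its cost. Together with Lemma \ref{lem1}, this gives
\begin{equation}\label{sand}
J(t,X(t);u)\le\E[X(t)'P^\eps(t)X(t)]\le J(t,X(t);u)+\eps\|u\|^2 ,
\end{equation}
and \eqref{tail} follows.

(2) On $[0,a]$ we have $\E[\mathbf X\mathbf X']\ge(\E\mathbf X)(\E\mathbf X)'\ge c^{-1}I$. Summing \eqref{sand} over the columns of $\mathbf X$ and using \eqref{tail} gives $P^\eps-P^*\le c\eps I$. The function $\eps\mapsto x'P^\eps(t)x$ is concave, which proves the first part of \eqref{reg1}. The minimizer $u$ of $J_\eps(t,x;\cdot)$ satisfies $\eps\|u\|^2\le x'(P^\eps(t)-P^*(t))x$, so $\|u\|\le c|x|$.

Fix $t\le a$ and let $\dot\Phi=(A+BK^\eps)\Phi$, $\Phi(t)=I$. The columns of $K^\eps\Phi$ are means of such minimizers, so $\int_t^T|K^\eps\Phi|^2ds\le c$. Hence $|\Phi(s)-I|\le c\sqrt{s-t}$. It follows that $\int|K^\eps|^2ds\le c$ over an interval that starts at $t$ and whose length is independent of $t$ and $\eps$. Finitely many such intervals cover $[0,a]$, which proves \eqref{reg1}.

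Differentiate \eqref{ric} in $t$, and then put $z=(x,K^\eps x)$. This gives
\[
x'\ddot P^\eps x=-\cL(t,\dot P^\eps,z)-\partial_t\cH(t,P^\eps,z),
\]
where $\partial_t$ acts on the coefficients only. Thus $|\ddot P^\eps|\le c(1+|K^\eps|^2)(1+|\dot P^\eps|)$. By part (1), $\int_0^a|\dot P^\eps|dt\le c$, so $|\dot P^\eps|\le c$ at some point of $[0,a]$. Gronwall's inequality now gives the first two bounds in \eqref{reg2}. The third follows by differentiating $\hat R^\eps K^\eps=-(B'P^\eps+D'P^\eps C+S)$.
\done

We turn to the discrete problem. Let $h=T/N$, $t_k=kh$ and $w_k=(W(t_{k+1})-W(t_k))/\sqrt h$. Write $A_k=A(t_k)$, and similarly for the other coefficients. For square-integrable $\mathcal F_{t_k}$-measurable controls $u_k$, consider
\begin{gather}
x_{k+1}=x_k+h(A_kx_k+B_ku_k)+\sqrt h\,(C_kx_k+D_ku_k)w_k,\qquad x_j=x,\label{dsys}\\
J^h(t_j,x;u)=\E\Big[h\sum_{k=j}^{N-1}\ell(t_k,x_k,u_k)+x_N'Hx_N\Big].\label{dcost}
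\end{gather}
A sequence is identified with the step function that takes its $k$th value on $[t_k,t_{k+1})$.
\smallskip

\emph{Problem (SLQ)$_{h,\eps}$.} Minimize $J^h_\eps(0,x;u)$, where $J^h_\eps=J^h+\eps\|u\|^2$.
\smallskip

This is the perturbed problem of \cite{SWL} for the system \eqref{dsys}. Its Riccati equation is $P_N=H$ and
\begin{equation}\label{drec}
\begin{aligned}
\hat R_k&=R_k+\eps I+D_k'P_{k+1}D_k+hB_k'P_{k+1}B_k,\\
K_k&=-\hat R_k^{-1}\big[B_k'P_{k+1}(I+hA_k)+D_k'P_{k+1}C_k+S_k\big],\\
P_k&=hQ_k+(I+hA_k)'P_{k+1}(I+hA_k)+hC_k'P_{k+1}C_k-hK_k'\hat R_kK_k .
\end{aligned}
\end{equation}
Completing the square gives, for all $z$,
\begin{equation}\label{dric}
x'\frac{P_{k+1}-P_k}{h}x+\cH(t_k,P_{k+1},z)+\eps|v|^2+h\,b(t_k,z)'P_{k+1}b(t_k,z)=(v-K_kx)'\hat R_k(v-K_kx).
\end{equation}
When all $\hat R_k$ are positive definite, we write $K^{h,\eps}$ for the gain $(K_k)$ and $u^{h,\eps}$ for its outcome from $(0,x)$.

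The states of \eqref{sys} and \eqref{dsys} can differ by order $\sqrt h$. For controls produced by linear feedback, the costs are nevertheless within order $h$. Let $\mathcal W_k$ be the linear span of $1$ and all products of distinct variables among $w_0,\dots,w_{k-1}$.

\begin{lemma}\label{lem3}
There is $c_1\ge1$ with the following property. Suppose that the entries of $u_k$ lie in $\mathcal W_k$ for $j\le k<N$, and that both systems start from $(t_j,x)$. Then
\begin{gather}
|J^h(t_j,x;u)-J(t_j,x;u)|\le c_1h\big((T-t_j)|x|^2+\|u\|^2\big),\label{weak}\\
\max_k\E|X(t_k)-x_k|^2\le ch\big(|x|^2+\|u\|^2\big).\label{strong}
\end{gather}
\end{lemma}

\emph{Proof:}
Put $\zeta_k=(X(t_k),u_k)$, $z_k=(x_k,u_k)$, $d_k=X(t_k)-x_k$ and
\[
M=h\sum_{k=j}^{N-1}\E|\zeta_k|^2\le c\big((T-t_j)|x|^2+\|u\|^2\big).
\]
Then $d_{k+1}=(I+hA_k+\sqrt h\,w_kC_k)d_k+r_k$, where
\[
r_k=\int_{t_k}^{t_{k+1}}[b(s,X,u_k)-b(t_k,\zeta_k)]\,ds+\int_{t_k}^{t_{k+1}}[\sigma(s,X,u_k)-\sigma(t_k,\zeta_k)]\,dW .
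\]
Let $\E_k=\E[\,\cdot\,|\mathcal F_{t_k}]$. Each integrand, and also $X(s)-X(t_k)$, has conditional mean $O(h|\zeta_k|)$ and conditional second moment $O(h|\zeta_k|^2)$. By the It\^o isometry,
\[
|\E_kr_k|\le ch^2|\zeta_k|,\qquad|\E_k[w_kr_k]|\le ch^{3/2}|\zeta_k|,\qquad\E_k|r_k|^2\le ch^2|\zeta_k|^2 .
\]
Hence $\E|d_{k+1}|^2\le(1+ch)\E|d_k|^2+ch^2\E|\zeta_k|^2$. This gives $\E|d_k|^2\le chM$, and so \eqref{strong}.

Let $\pi_k$ be the orthogonal projection onto $\mathcal W_k$, and put $\hat d_k=\pi_kd_k$. Since $\mathcal W_{k+1}=\mathcal W_k\oplus w_k\mathcal W_k$,
\[
\hat d_{k+1}=(I+hA_k)\hat d_k+\pi_k\E_kr_k+w_k\big(\sqrt h\,C_k\hat d_k+\pi_k\E_k[w_kr_k]\big).
\]
Therefore $\E|\hat d_{k+1}|^2\le(1+ch)\E|\hat d_k|^2+ch^3\E|\zeta_k|^2$, which gives $\E|\hat d_k|^2\le ch^2M$.

Put $\tilde\ell(t,z)=\cH(t,H,z)$. Expanding the terminal costs along the two trajectories, we obtain
\[
J=x'Hx+h\sum_k\E\tilde\ell(t_k,\zeta_k)+O(hM),\qquad J^h=x'Hx+h\sum_k\E\tilde\ell(t_k,z_k)+O(hM).
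\]
The entries of $z_k$ lie in $\mathcal W_k$, so $d_k$ may be replaced by $\hat d_k$ in every expected product with $z_k$. Thus
\[
|\E\tilde\ell(t_k,\zeta_k)-\E\tilde\ell(t_k,z_k)|\le c\big(\E|z_k|^2\,\E|\hat d_k|^2\big)^{1/2}+c\,\E|d_k|^2 .
\]
Since $h\sum_k\E|z_k|^2\le cM$, summation gives $|J-J^h|\le chM$.
\done

From now on, $\lambda_0=2c_1$.

\begin{lemma}\label{lem4}
If $\eps\ge\lambda_0h$, then \eqref{drec} is well defined and $\hat R_k\ge(\eps-c_1h)I$. The unique minimizer $u$ of $J^h_\eps(t_k,x;\cdot)$ is given by the feedback $K^{h,\eps}$, and the minimum $x'P_kx$ satisfies
\begin{equation}\label{low}
x'P_kx\ge J(t_k,x;u)+(\eps-c_1h)\|u\|^2-c_1h(T-t_k)|x|^2 .
\end{equation}
If Problem (SLQ) is open-loop solvable, then also $|P_k|\le c$.
\end{lemma}

\emph{Proof:}
Suppose that $\hat R_l>0$ for $l>k$. Start from $(t_k,0)$, take $u_k=v\in\mathbb R^m$, and use $u_l=K_lx_l$ afterwards. Lemma \ref{lem3} applies to this control. Together with Assumption \ref{A2}, it gives
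\[
h\,v'\hat R_kv=J^h_\eps(t_k,0;u)\ge(\eps-c_1h)\|u\|^2\ge(\eps-c_1h)h|v|^2 .
\]
The first claim follows by backward induction. The form of the minimizer follows from \eqref{dric}, and \eqref{low} follows from \eqref{weak}. Finally, \eqref{low} and Lemma \ref{lem2} bound $P_k$ from below, and the zero control bounds it from above.
\done

\section{Open-Loop Solvability by Discrete Perturbation}

The difficult estimate is an upper bound on $P_k$ that matches \eqref{low}. It has to hold across times at which $K^\eps$ blows up. For $s\in[0,T]$ and integers $k\le N$, define
\[
p_k(s)=e^{-(T-s)/h}\,\frac{((T-s)/h)^{N-k}}{(N-k)!},\qquad\theta_k=kh-s ,
\]
and put $p_{N+1}=0$. These Poisson weights satisfy $p_N(T)=1$ and
\begin{equation}\label{poi}
\dot p_k=\frac{p_k-p_{k+1}}h,\qquad\sum_{k\le N}p_k=1,\qquad\sum_{k\le N}p_k\theta_k=0,\qquad\sum_{k\le N}p_k\theta_k^2=h(T-s).
\end{equation}
Their fourth moment is $\sum p_k\theta_k^4=3h^2(T-s)^2+h^3(T-s)$. Hence, for fixed $\delta>0$,
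\begin{equation}\label{ptail}
\sum_{|\theta_k|\ge\delta}p_k(1+\theta_k^2)\le ch^2 .
\end{equation}

\begin{lemma}\label{lem5}
Let Problem (SLQ) be open-loop solvable, let $\eps\ge\lambda_0h$, and fix $\delta\in(0,T)$. For all $t\in[\delta,T]$ and every solution $(X,u)$ of \eqref{sys},
\begin{equation}\label{key}
\sum_{k=0}^Np_k(t)\,\E[\xi'P_k\xi]\le J_\eps(t,\xi;u)+ch\,\E\int_t^T\big(|X|^2+|u|^2\big)ds .
\end{equation}
The constant $c$ depends only on the data and on $\delta$.
\end{lemma}

\emph{Proof:}
Introduce the auxiliary state
\[
dY=(AY+\dot AX+\dot Bu)\,ds+(CY+\dot CX+\dot Du)\,dW,\qquad Y(t)=0 .
\]
For $0\le k\le N$, put $y_k=X+\theta_kY$ and $f_k=y_k'P_ky_k$. Let $\rho=|X|+|Y|+|u|$. Since $\dot\theta_k=-1$, Taylor's formula and Assumption \ref{A1} give
\[
dy_k=\big[b(t_k,y_k,u)-Y+O(\theta_k^2\rho)\big]ds+\big[\sigma(t_k,y_k,u)+O(\theta_k^2\rho)\big]dW .
\]
As $|P_k|\le c$ and $|\theta_k|\le T$, the drift of $f_k$ is
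\begin{equation}\label{drift}
\cL(t_k,P_k,y_k,u)-2y_k'P_kY+O(\theta_k^2\rho^2).
\end{equation}
Consider $\Psi=\sum_{k=0}^Np_kf_k$. By \eqref{poi},
\[
\sum_{k=0}^N\dot p_kf_k=\frac{p_0f_0}h+\sum_{k=1}^Np_k\frac{f_k-f_{k-1}}h .
\]
Since $y_{k-1}=y_k-hY$, we have
\[
\frac{f_k-f_{k-1}}h=y_{k-1}'\frac{P_k-P_{k-1}}hy_{k-1}+2y_k'P_kY-hY'P_kY .
\]
The middle term cancels the middle term of \eqref{drift}. Also $p_0\le ch^2$ by \eqref{ptail}, because $s\ge\delta$. Therefore the drift of $\Psi$ equals
\[
\sum_{k=1}^Np_k\Big[y_{k-1}'\frac{P_k-P_{k-1}}hy_{k-1}+\cL(t_k,P_k,y_k,u)\Big]+O(h\rho^2).
\]

Apply \eqref{dric} with index $k-1$ at the point $(y_{k-1},u)$, and recall that its right side is nonnegative. Replacing $(t_{k-1},y_{k-1})$ by $(t_k,y_k)$ inside $\cH$ costs $O(h\rho^2)$. Thus the bracket above is at least
\[
-\ell(t_k,y_k,u)-\eps|u|^2-ch\rho^2 .
\]
Moreover, $\ell(t_k,y_k,u)=\ell(s,X,u)+\theta_k\gamma+O(\theta_k^2\rho^2)$, where $\gamma=O(\rho^2)$ does not depend on $k$. By \eqref{poi} and \eqref{ptail}, the drift of $\Psi$ is at least
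\[
-\ell(s,X,u)-\eps|u|^2-ch\rho^2 .
\]

Now integrate over $[t,T]$ and take expectations. We have $\Psi(t)=\sum_{k=0}^Np_k(t)\xi'P_k\xi$ and $\Psi(T)=X(T)'HX(T)$. Since $\E\sup_s|Y|^2\le c\,\E\int_t^T(|X|^2+|u|^2)ds$, inequality \eqref{key} follows.
\done

The lemma controls an average of the matrices $P_k$. We remove the average on a regular interval and then carry the estimate to the initial time.

\begin{theorem}\label{thm1}
Let Problem (SLQ) be open-loop solvable, let $a$ be regular, and let $0<a'<a$. There is a constant $c$ such that, whenever $\lambda_0h\le\eps\le1$,
\begin{gather}
\max_{t_k\le a'}|P_k-P^\eps(t_k)|\le ch,\label{e1}\\
\|u^{h,\eps}\|\le c|x|,\qquad J(0,x;u^{h,\eps})\le V(x)+c\eps|x|^2,\label{e2}\\
\|u^{h,\eps}-u^\eps\|^2\le c\,\frac h\eps\,|x|^2 .\label{e3}
\end{gather}
\end{theorem}

\emph{Proof:}
Put $\Delta_k=P_k-P^\eps(t_k)$. Since $|\Delta_k|\le c$, it suffices to prove \eqref{e1} for small $h$. By \eqref{low}, $P_k\ge P^{\eps-c_1h}(t_k)-chI$. Hence \eqref{reg1} gives
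\begin{equation}\label{dlow}
\Delta_k\ge-chI\qquad\text{for }t_k\le a .
\end{equation}

\emph{Step 1: one grid point.} By Lemma \ref{lem2}, $\int_0^a|\ddot P^\eps|dt\le c$. The weak $(1,1)$ inequality for the Hardy--Littlewood maximal function therefore provides a point $s$ in the middle third of $[a',a]$ such that
\[
\Big|\int_s^r|\ddot P^\eps|\,dt\Big|\le c|r-s|\qquad\text{for all }r\in[0,a].
\]
The point $s$ may depend on $\eps$, but $c$ does not. Consequently
\[
|P^\eps(r)-P^\eps(s)-(r-s)\dot P^\eps(s)|\le c(r-s)^2 .
\]
This remains true for $r\in(a,T]$, where $r-s\ge(a-a')/3$ and the left side is bounded. By \eqref{poi} and \eqref{ptail},
\[
\Big|\sum_{k=0}^Np_k(s)P^\eps(t_k)-P^\eps(s)\Big|\le ch .
\]
Apply Lemma \ref{lem5}, with $\delta=a'$, to the minimizer of $J_\eps(s,x;\cdot)$, whose norm is at most $c|x|$. We obtain $\sum_{k=0}^Np_k(s)P_k\le P^\eps(s)+chI$. Hence $\sum_{k=0}^Np_k(s)\operatorname{tr}\Delta_k\le ch$.

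By \eqref{ptail}, the indices with $kh\notin[a',a]$ have total weight $O(h^2)$. So there is $j$ with $t_j\in[a',a]$ and $\operatorname{tr}\Delta_j\le ch$. Together with \eqref{dlow}, this gives $|\Delta_j|\le ch$.

\emph{Step 2: the earlier grid points.} For $k<j$, put $\gamma_k=\int_{t_k}^{t_{k+1}}(1+|K^\eps|^2)dt$. Since $h\le\eps$, the last bound in \eqref{reg2} shows that $1+|K^\eps|$ varies by a bounded factor over one step. Thus $h(1+|K^\eps(t_{k+1})|^2)\le c\gamma_k$. Also
\[
|P^\eps(t_{k+1})-P^\eps(t_k)-h\dot P^\eps(t_{k+1})|\le ch\gamma_k .
\]
Take $z=(x,K^\eps(t_{k+1})x)$ in \eqref{dric}, and also in \eqref{ric} at time $t_{k+1}$. The right side is nonnegative in the first identity and zero in the second. Subtraction gives
\[
\Delta_k\le\Delta_{k+1}+c\gamma_k\big(|\Delta_{k+1}|+h\big)I .
\]
Let $\mu_k$ be $h$ plus the positive part of the largest eigenvalue of $\Delta_k$. By \eqref{dlow}, $|\Delta_k|\le c\mu_k$, so $\mu_k\le(1+c\gamma_k)\mu_{k+1}$. Since $\sum_{k<j}\gamma_k\le c$ and $\mu_j\le ch$, this proves \eqref{e1}.

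\emph{Step 3: the controls.} By \eqref{low}, \eqref{e1} and \eqref{reg1},
\[
J(0,x;u^{h,\eps})+\frac\eps2\|u^{h,\eps}\|^2\le x'P_0x+ch|x|^2\le V(x)+c\eps|x|^2 ,
\]
which gives \eqref{e2}. Finally, Assumption \ref{A2} and \eqref{weak} give
\[
\eps\|u^{h,\eps}-u^\eps\|^2\le J_\eps(0,x;u^{h,\eps})-J_\eps(0,x;u^\eps)\le x'\Delta_0x+ch|x|^2 ,
\]
and \eqref{e3} follows.
\done

The admissible relations between the two parameters can now be determined.

\begin{theorem}\label{thm2}
Let $h=T/N$ and $0<\eps_N\to0$. The following conditions are equivalent:

(1) $h/\eps_N\to0$;

(2) for every open-loop solvable problem on $[0,T]$ that satisfies Assumption \ref{A1}, and for every $x$, the control $u^{h,\eps_N}$ is defined for large $N$ and converges strongly to $u^*$.

Under (1), a problem that satisfies Assumptions \ref{A1} and \ref{A2} is open-loop solvable if and only if $\limsup_N\|u^{h,\eps_N}\|<\infty$ for every $x$.
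\end{theorem}

\emph{Proof:}
Condition (1) implies (2) by \eqref{e3} and Lemma \ref{lem1}. The converse follows from Example \ref{ex2} below.

It remains to show that boundedness implies solvability. Fix $\eta\in(0,1]$. The problem with control weight $R+\eta I$ is solvable by Lemma \ref{lem1}. Theorem \ref{thm1}, applied to it with perturbation $\eta$, gives $\min J^h_{2\eta}(0,x;\cdot)\to x'P^{2\eta}(0)x$. Since $\eps_N\le2\eta$ for large $N$ and $\eta$ is arbitrary,
\[
\limsup_NJ^h(0,x;u^{h,\eps_N})\le V(x).
\]
If the controls are bounded, \eqref{weak} allows us to replace $J^h$ by $J$. The functional $J(0,x;\cdot)$ is convex and continuous, so every weak limit point of the controls is optimal.
\done

\section{Weak Closed-Loop Strategies as Limits of Discrete Gains}

Throughout this section, Problem (SLQ) is weakly closed-loop solvable. Every $a<T$ is then regular. We first treat the range $h/\eps\to0$. Recovering a gain from the mean state and the mean control is the device of \cite{WSY}, and it also appears in \cite{SWL}.

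\begin{theorem}\label{thm3}
Let Problem (SLQ) be weakly closed-loop solvable. There is a weak closed-loop optimal strategy $K^*$ with outcome $u^*$ such that $K^\eps\to K^*$ in $L^2(0,a)$ for every $a<T$. For each $a<T$ there is $c\ge\lambda_0$ such that
\begin{equation}\label{gain}
\int_0^a|K^{h,\eps}-K^\eps|^2dt\le c\,\frac h\eps\qquad\text{whenever }ch\le\eps\le1 .
\end{equation}
A rule $\eps_N\to0$ gives $K^{h,\eps_N}\to K^*$ in each $L^2(0,a)$, for all such problems, if and only if $h/\eps_N\to0$.
\end{theorem}

\emph{Proof:}
Let $\dot\Phi^\eps=(A+BK^\eps)\Phi^\eps$ with $\Phi^\eps(0)=I$, so that $\E u^\eps=K^\eps\Phi^\eps x$. By \eqref{reg1}, $\Phi^\eps$ and its inverse are bounded on $[0,a]$. By Lemma \ref{lem1}, $K^\eps\Phi^\eps$ converges in $L^2$ and $\Phi^\eps$ converges uniformly. Hence $K^\eps$ has a limit $K^*$ in $L^2(0,a)$. Passing to the limit in the feedback relation shows that the outcome of $K^*$ is $u^*$.

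Define the step function $\Phi^h$ by $\E x_k=\Phi^h(t_k)x$ along $u^{h,\eps}$. From \eqref{e3} and \eqref{strong}, and because $\Phi^\eps$ changes by $O(\sqrt h)$ over one step,
\[
\int_0^T|K^{h,\eps}\Phi^h-K^\eps\Phi^\eps|^2dt+\sup_t|\Phi^h-\Phi^\eps|^2\le c\,\frac h\eps .
\]
If $h/\eps$ is small, $\Phi^h$ therefore has a bounded inverse on $[0,a]$. The identity
\[
(K^{h,\eps}-K^\eps)\Phi^h=(K^{h,\eps}\Phi^h-K^\eps\Phi^\eps)+K^\eps(\Phi^\eps-\Phi^h)
\]
now gives \eqref{gain}. The necessity of $h/\eps_N\to0$ follows from Example \ref{ex2}.
\done

When $\eps$ and $h$ are comparable, the discretization error competes with the perturbation in choosing among the optimal controls. To describe the result, define the quadratic forms
\begin{align}
\Lambda(t,z)&=x'\dot P^*(t)x+\cH(t,P^*(t),z),\label{Lam}\\
g(t,z)&=b(t,z)'P^*(t)b(t,z)-\partial_t\cH(t,P^*(t),z)-\tfrac12x'\ddot P^*(t)x .\label{g}
\end{align}
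As before, $\partial_t$ acts on the coefficients only. The next lemma justifies these definitions.

\begin{lemma}\label{lem6}
For each $a<T$, the function $P^*$ is $C^1$ on $[0,a]$, its derivative is absolutely continuous, and $|\ddot P^*|\le c(1+|K^*|^2)$ almost everywhere there. Moreover:

(1) $\Lambda\ge0$, and $\Lambda(t,x,K^*(t)x)=0$ for almost every $t$ and all $x$. Along every optimal pair, $\Lambda(t,X,u)=0$ almost everywhere.

(2) If $t\in(0,T)$ is a Lebesgue point of $\ddot P^*$ and $\Lambda(t,z)=0$, then $\Lambda(s,z)=o(|s-t|)$ as $s\to t$, and $g(t,z)\ge-c|z|^2$. This constant is uniform over $(0,T)$.
\end{lemma}

\emph{Proof:}
The functions $|K^\eps|^2$ converge in $L^1(0,a)$. By \eqref{reg2} and the Arzel\`a--Ascoli theorem, $P^\eps\to P^*$ in $C^1[0,a]$, and the bound on $\ddot P^\eps$ passes to the limit. The first two claims of (1) follow from \eqref{ric}. For an optimal pair, It\^o's formula and \eqref{tail} give $\E\int_0^a\Lambda(t,X,u)dt=0$.

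In (2), the nonnegative function $\Lambda$ has a minimum at $(t,z)$. Its derivatives in $t$ and in $x$ therefore vanish there, which gives
\[
-x'\ddot P^*x=2x'\dot P^*b+\sigma'\dot P^*\sigma+\partial_t\cH,\qquad|\dot P^*x|\le c|z| .
\]
By Lemma \ref{lem2}(1), $|P^*|\le c$ and $\dot P^*\ge-cI$ on all of $[0,T)$. The lower bound on $g$ follows.
\done

For an optimal pair $(X,u)$ with initial state $x$, we may thus define the \emph{secondary cost}
\[
\cE(x;u)=\E\int_0^Tg(t,X,u)\,dt\in(-\infty,+\infty].
\]

\begin{theorem}\label{thm4}
Let Problem (SLQ) be weakly closed-loop solvable. There is $\lambda_1\ge\lambda_0$, depending only on the data, such that the following holds for every $\lambda\in(\lambda_1,\infty)$.

(1) Among the optimal controls for $x$, the functional $\cE(x;u)+\lambda\|u\|^2$ has a finite minimum and a unique minimizer $\bar u$. This control is the outcome of a weak closed-loop optimal strategy $\bar K$ that does not depend on $x$.

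(2) If $h\to0$ and $\eps/h\to\lambda$, then $u^{h,\eps}\to\bar u$ strongly and $K^{h,\eps}\to\bar K$ in $L^2(0,a)$ for every $a<T$. Furthermore,
\begin{equation}\label{exp}
\min_uJ^h_\eps(0,x;u)=V(x)+h\big(\cE(x;\bar u)+\lambda\|\bar u\|^2\big)+o(h).
\end{equation}
\end{theorem}

\emph{Proof:}
Take a sequence as in (2), and put $\lambda_h=\eps/h$ and $Z_k=(P_k-P^*(t_k))/h$. We may assume $\lambda_h\ge\lambda_1\ge2c_1$ and $\eps\le1$. Lemma \ref{lem4} then gives
\begin{equation}\label{Zlow}
\hat R_k\ge hI,\qquad x'Z_kx\ge\|u\|^2-c_1(T-t_k)|x|^2 ,
\end{equation}
where $u$ is the discrete minimizer from $(t_k,x)$. By \eqref{e1} and \eqref{reg1}, the matrices $Z_k$ are bounded on compact subsets of $[0,T)$. In Steps 1--3 we fix $a<T$, take $t_k\le a$ and $h$ small, and allow $c$ to depend on $a$ and $\lambda$.

\emph{Step 1: compactness.} Substitute $P_k=P^*(t_k)+hZ_k$ into \eqref{dric} and divide by $h$. This gives
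\begin{equation}\label{Zeq}
x'\frac{Z_{k+1}-Z_k}hx+F_k(z)=\frac1h(v-K_kx)'\hat R_k(v-K_kx),\qquad F_k(z)=\frac{\Lambda(t_{k+1},z)}h+G_k(z),
\end{equation}
where
\begin{align*}
G_k(z)={}&\lambda_h|v|^2+\cL(t_k,Z_{k+1},z)+b(t_k,z)'P_{k+1}b(t_k,z)\\
&-\frac1h\int_{t_k}^{t_{k+1}}\partial_t\cH(r,P^*(t_{k+1}),z)\,dr-\frac1{h^2}\int_{t_k}^{t_{k+1}}(r-t_k)\,x'\ddot P^*(r)x\,dr .
\end{align*}
Put $m_k=h^{-1}\int_{t_k}^{t_{k+1}}(1+|K^*|^2)dt$. We have $Z_{k+1}\ge-c_1TI$ and $2x'Z_{k+1}b\ge-|v|^2-c|x|^2$. The bounds on $P_{k+1}$ and $P^*$ do not depend on $a$ or $\lambda$. Hence
\[
G_k(z)\ge(\lambda_h-c_2)|v|^2-cm_k|x|^2 ,
\]
where $c_2$ depends only on the data. Set $\lambda_1=\max\{\lambda_0,c_2+1\}$. Then $F_k\ge G_k\ge|v|^2-cm_k|x|^2$.

Let $|x|=1$. Choose $s\in[t_k,t_{k+1}]$ such that $z=(x,K^*(s)x)$ satisfies $|z|^2\le m_k$ and $\Lambda(s,z)=0$. Integrating the time derivative of \eqref{Lam} gives $\Lambda(t_{k+1},z)\le chm_k$. Thus $F_k(z)\le cm_k$. By \eqref{Zeq}, $K_kx$ minimizes $F_k(x,\cdot)$, and the minimum is $-x'(Z_{k+1}-Z_k)x/h$. We conclude that
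\begin{equation}\label{comp}
|K_k|^2\le cm_k,\qquad|Z_{k+1}-Z_k|\le chm_k,\qquad\Lambda(t_{k+1},x,K_kx)\le chm_k .
\end{equation}
Along a subsequence, the linear interpolants of $Z_k$ therefore converge locally uniformly on $[0,T)$ to a function $Z$.

\emph{Step 2: the limiting gain.} Let $t\in(0,a)$ be a Lebesgue point of $\ddot P^*$ and of $|K^*|^2$, and choose $k$ with $t_k\le t<t_{k+1}$. Then $m_k$ stays bounded, and $G_k$ converges to the quadratic form
\[
G(t,z)=\lambda|v|^2+\cL(t,Z(t),z)+g(t,z).
\]
By \eqref{comp}, $K_kx$ is bounded, and each of its limit points $\bar v$ satisfies $\Lambda(t,x,\bar v)=0$. If $\Lambda(t,x,v)=0$, then $F_k(x,v)\to G(t,x,v)$ by Lemma \ref{lem6}(2). On the other hand, \eqref{Zlow} and \eqref{Zeq} give
\[
F_k(x,v)\ge F_k(x,K_kx)+|v-K_kx|^2\ge G_k(x,K_kx)+|v-K_kx|^2 .
\]
Hence $G(t,x,v)\ge G(t,x,\bar v)+|v-\bar v|^2$. So $\bar v$ is the unique minimizer of $G(t,x,\cdot)$ subject to $\Lambda(t,x,\cdot)=0$. It follows that $K_k$ converges to a matrix $\bar K(t)$. Taking $v=\bar K(t)x$ in the last display also shows that $F_k(x,K_kx)\to G(t,x,\bar K(t)x)$.

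The step functions $m_k$ converge in $L^1(0,a)$. By \eqref{comp} and Vitali's theorem, $K^{h,\eps}\to\bar K$ in $L^2(0,a)$, and $Z$ is absolutely continuous with $x'\dot Zx=-G(t,x,\bar Kx)$. Thus, for almost every $t$,
\begin{equation}\label{Zric}
x'\dot Zx+G(t,z)\ge|v-\bar Kx|^2\qquad\text{whenever }\Lambda(t,z)=0 ,
\end{equation}
and both sides vanish at $v=\bar Kx$.

\emph{Step 3: the limiting control.} Fix $x$, and let $\bar u=\bar K\bar X$ be the outcome of $\bar K$ on $[0,T)$. Let $X^h$ solve \eqref{sys} with the control $u^{h,\eps}$. By \eqref{strong}, \eqref{e2} and \eqref{comp},
\[
\E|x_k|^2\le c|x|^2,\qquad \E|X^h(t)-x_k|^2\le chm_k|x|^2\quad\text{for }t\in[t_k,t_{k+1}],
\]
and $hm_k\to0$ uniformly. Write
\[
u^{h,\eps}-\bar u=(K^{h,\eps}-\bar K)x_k+\bar K(x_k-X^h)+\bar K(X^h-\bar X).
\]
The first two terms tend to zero in $L^2$ on $[0,a]$. Also $\E|X^h(t)-\bar X(t)|^2\le c\,\E\int_0^t|u^{h,\eps}-\bar u|^2ds$. Gronwall's inequality shows that $u^{h,\eps}\to\bar u$ strongly on $[0,a]$, and that $x_k\to\bar X(t)$ in mean square. Since $a$ is arbitrary, \eqref{e2} implies that $\|\bar u\|<\infty$, that $u^{h,\eps}\to\bar u$ weakly on $[0,T]$, and that $\bar u$ is optimal. So $\bar K$ is a weak closed-loop optimal strategy.

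\emph{Step 4: identification.} Let $(X,u)$ be any optimal pair for $x$. By Lemma \ref{lem6}(1), \eqref{Zric} and It\^o's formula, for $t<T$,
\begin{equation}\label{ver}
x'Z(0)x+\E\int_0^t|u-\bar KX|^2ds\le\E\int_0^t\big(g+\lambda|u|^2\big)ds+\E[X(t)'Z(t)X(t)] .
\end{equation}
Equality holds for $\bar u$. Since $Z(t)\ge-c_1(T-t)I$, letting $t\to T$ gives
\begin{equation}\label{upper}
\cE(x;\bar u)+\lambda\|\bar u\|^2\le x'Z(0)x<\infty .
\end{equation}

We claim that
\begin{equation}\label{trans}
\liminf_{t\to T}\E[X(t)'Z(t)X(t)]\le0\qquad\text{if }\cE(x;u)<\infty .
\end{equation}
Let $t\in(T/2,T)$ be a Lebesgue point of $\ddot P^*$. The bounded function $P^*$ has a second-order Taylor expansion at $t$. By \eqref{poi} and \eqref{ptail},
\[
\frac1h\Big(\sum_{k=0}^Np_k(t)P^*(t_k)-P^*(t)\Big)\longrightarrow\frac{T-t}2\,\ddot P^*(t).
\]
Apply Lemma \ref{lem5} with $\delta=T/2$ and $\xi=X(t)$. Use \eqref{tail}, substitute $P_k=P^*(t_k)+hZ_k$, and divide by $h$. The matrices $Z_k$ are bounded below for all $k$ and converge to $Z$ near $t$. Letting $h\to0$ therefore gives
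\[
\E[X(t)'Z(t)X(t)]\le-\frac{T-t}2\,\E[X(t)'\ddot P^*(t)X(t)]+(\lambda+c)\,\E\int_t^T\big(|X|^2+|u|^2\big)ds ,
\]
with $c$ independent of $t$. If $\cE(x;u)<\infty$, then $\E[X'\ddot P^*X]$ is integrable on $(0,T)$, by \eqref{g} and Lemma \ref{lem6}(2). The right side then tends to zero along some sequence $t\to T$, which proves \eqref{trans}.

By \eqref{ver} and \eqref{trans}, every optimal control satisfies
\[
x'Z(0)x+\|u-\bar KX\|^2\le\cE(x;u)+\lambda\|u\|^2 .
\]
Together with \eqref{upper}, this proves (1), with minimum $x'Z(0)x$. It also proves \eqref{exp} along the subsequence.

\emph{Step 5: no loss of norm at the terminal time.} Apply \eqref{Zlow} at the state $x_k$, which is independent of the later noise. By Step 3, for every $t<T$,
\[
\limsup_{h\to0}\E\int_t^T|u^{h,\eps}|^2ds\le\E[\bar X(t)'Z(t)\bar X(t)]+c_1(T-t)\E|\bar X(t)|^2 .
\]
By \eqref{upper} and \eqref{trans}, the right side is arbitrarily small for suitable $t$ near $T$. Hence $u^{h,\eps}\to\bar u$ strongly on $[0,T]$.

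Finally, statement (1) determines $\bar u$ and $Z(0)$. The outcomes determine $\bar K$ through their means, as in the proof of Theorem \ref{thm3}. The limits thus do not depend on the subsequence, and the whole sequence converges.
\done

\begin{remark}
By \eqref{e3}, $\|\bar u-u^*\|^2\le c|x|^2/\lambda$, so the two regimes join as $\lambda\to\infty$. Suppose in addition that the optimal control is unique for every $x$. Then $\bar u=u^*$ and $\bar K=K^*$. Passing to subsequences in Theorems \ref{thm1}, \ref{thm3} and \ref{thm4} shows that controls and gains converge whenever $\eps\to0$ and $\eps\ge\lambda h$ for a fixed $\lambda>\lambda_1$.
\end{remark}

\section{Examples}

The first example supplies the necessity statements in Theorems \ref{thm2} and \ref{thm3}.

\begin{example}\label{ex2}
Let $r\ge0$ be a smooth function, and consider
\[
dX_1=u\,dt,\qquad dX_2=X_2\,dt,\qquad J=\E\Big[2X_1(T)X_2(T)+\int_0^T\big(ru^2-2(u+X_1)X_2\big)dt\Big].
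\]
For the initial state $(\xi_1,\xi_2)$, the product rule gives $J=2\xi_1\xi_2+\E\int_0^Tru^2dt$. Hence $u^\eps=u^*=0$ and $K^\eps=K^*=0$. The discrete product rule has an extra term, and
\[
J^h_\eps=2\xi_1\xi_2+h\sum_{k=0}^{N-1}\E\big[(r(t_k)+\eps)u_k^2+2hu_kx_{2,k}\big],\qquad x_{2,k}=(1+h)^k\xi_2 .
\]
The same calculation applies from every initial index. For all $h$ and $\eps>0$ we thus have
\[
K_k=\Big(0,\ -\frac h{r(t_k)+\eps}\Big).
\]

Take $r=0$ and $\xi_2\ne0$. The coefficients are then constant, and the controls and gains tend to $u^*$ and $K^*$ if and only if $h/\eps\to0$. If $\eps/h\to\lambda$, the controls tend to $-X_2/\lambda\ne u^*$. This agrees with Theorem \ref{thm4}, since here $g=2uX_2$. In that regime $|P_0-P^\eps(0)|$ has exact order $h$, so the order in \eqref{e1} cannot be improved.

Next take $r(t)=e^{-1/t}$ with $r(0)=0$, so that the optimal control is unique. We have $r\le\eps$ on $[0,1/\log(1/\eps)]$. For small $\eps$,
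\[
\|u^{h,\eps}\|^2\ge\frac{h^2\xi_2^2}{4\eps^2\log(1/\eps)} .
\]
The controls are therefore unbounded under every rule $\eps=h^\alpha$ with $\alpha>1$.
\end{example}

Some lower bound on $\eps/h$ is needed even for the discrete problem to be solvable. For $dX=u\,dt$ and $J=\E[2\int_0^TXu\,dt-X(T)^2]$, every control is optimal, while $J^h_\eps=-x^2+(\eps-h)\|u\|^2$.

These effects come from the Euler rule. The last example shows that, in the presence of noise, integrating the dynamics exactly does not remove the threshold.

\begin{example}\label{ex3}
On $[0,1]$, consider
\[
dX_1=0,\qquad dX_2=(X_1+u_1)\,dW,\qquad X(0)=(1,0),\qquad J=\E\int_0^1(u_2-X_2)^2dt .
\]
The optimal controls are those with $u_2=X_2$. Their squared norm is $\E\int_0^1[u_1^2+(1-t)(1+u_1)^2]dt$, so $u_1^*=-(1-t)/(2-t)$. For an adapted control that is constant on each $[t_k,t_{k+1})$, the exact cost is
\[
J=h\sum_{k=0}^{N-1}\E\Big[(u_{2,k}-X_2(t_k))^2+\frac h2(1+u_{1,k})^2\Big].
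\]
Minimizing $J+\eps\|u\|^2$ over these controls gives
\[
u_{2,k}=\frac{X_2(t_k)}{1+\eps},\qquad u_{1,k}=-\frac{\beta_k}{1+\beta_k},\qquad\beta_k=\frac h{2\eps}+\frac{1-t_{k+1}}{1+\eps}.
\]
As $h,\eps\to0$, the first component converges to $u_1^*$ if and only if $h/\eps\to0$.
\end{example}

\section{Conclusion}

For homogeneous problems with deterministic coefficients that have Lipschitz derivatives, the discrete perturbation method recovers the least-norm optimal control of every open-loop solvable problem exactly when $h=o(\eps)$. If the problem is weakly closed-loop solvable, it then also recovers the corresponding singular gain. When $\eps/h$ tends to a large finite limit, the gains of such a problem still converge to an optimal strategy, which is selected by the secondary cost $\cE$. The threshold is a statement about the whole class, and a particular problem may tolerate a smaller perturbation. Rougher coefficients and random nonhomogeneous terms are not covered here.

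\end{document}
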